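# A Short Convergence Proof for the Adaptive Barrier Method

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lange's adaptive barrier method minimizes a convex function $f(x)$ over a feasible region $\{x : Ax=b,\ x\ge \mathbf 0\}$ contained in the unit simplex. This paper gives an elementary proof that, from a positive starting point and with exact steps, the iterates converge to a global minimum point. The proof uses one directional derivative and one application of the arithmetic-geometric mean inequality. A single estimate shows both that limit points are optimal and that any two of them agree. It requires neither Lagrange multipliers nor the Kullback-Leibler Lyapunov function of later proofs. The objective need only be convex, lower semicontinuous, and finite at positive feasible points. A further short calculation recovers Lange's linear rate at an interior minimum, when $f(x)$ is twice continuously differentiable nearby and its Hessian is positive definite on the null space of $A$.

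## 1. Introduction

A logarithmic barrier with fixed weights keeps the iterates of a minimization algorithm away from the boundary, even when the solution lies there. Guided by the EM algorithm, Lange [8] proposed weighting each barrier term by the current value of its own coordinate. The barrier then weakens wherever the iterates approach the boundary. Our purpose is to prove the convergence of this method as directly as possible.

The problem is to minimize a convex function $f(x)$ over
$$C=\{x\in R^s : Ax=b,\ x\ge \mathbf 0\},$$
where $\sum_{i=1}^s x_i=1$ is one of the equality constraints. Fix $\mu>0$ and a feasible point $x^0>\mathbf 0$. The iterate $x^{n+1}$ minimizes the surrogate
$$R(x\mid x^n)=f(x)-\mu\sum_{i=1}^s x_i^n\ln x_i \tag{1}$$
over the positive points of $C$.

The main theorem of [8], numbered Theorem 3 both there and here, says that $x^n$ converges to the constrained minimum. Lange assumes that $f(x)$ is continuously differentiable and that each face of $C$ carries finitely many stationary points and satisfies a rank condition. He shows that the steps tend to zero, identifies limit points as stationary points of faces, invokes the connectedness of the set of limit points, and passes to the limit in the Lagrange multipliers.

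Our argument rests on two observations. First, the error $f(x^n)-\min_C f$ is controlled by the ratios $x_i^{n-1}/x_i^n$. Second, the ratios for $n=m+1,\dots,N$, together with two copies of $\sqrt{x_i^N/x_i^m}$, have product 1. Their average is therefore at least 1. After an example in Section 2, Section 3 derives the theorem from these observations and then treats the local rate of convergence.

Lange's extra hypotheses are already known to be dispensable. Up to a constant, the barrier in (1) is a Kullback-Leibler proximal term, with its arguments in the order opposite to that of the Bregman methods of Censor and Zenios [3]. Iterations of this type were analyzed by Eggermont [4], Iusem, Svaiter, and Teboulle [5], Iusem and Teboulle [6], and Teboulle [9]. The simplest earlier proof known to us specializes this theory in the form given by Auslender and Teboulle [1]; see [2, Section 8] for a summary and [11] for a short argument of the same kind for a related algorithm. That proof shares our standard Lemma 1 and continues with a Kullback-Leibler Lyapunov function. It is this continuation that we replace, and Section 4 compares the two.

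Some other ingredients also have precedents. Averaging a multiplicative recursion over time, one coordinate at a time, is used to prove asymptotic feasibility in multiplier methods [7, 10]. As we recall it, Jensen and Polyak [7] use the arithmetic-geometric mean inequality for that purpose. The sum $\sum_i\sqrt{y_iz_i}$ that ends our proof is the classical Hellinger affinity. What we have not seen elsewhere is the insertion of the two square roots, which makes the same averaging step prove convergence of the iterates.

## 2. An example and notation

### 2.1. A theoretical example.

Let $C$ be the unit simplex in $R^3$, and take $f(x)=-\ln(x_1+x_2)$. In the coordinates $x=(pq,\ p(1-q),\ 1-p)$, the surrogate separates into
$$-(1+\mu p^n)\ln p-\mu(1-p^n)\ln(1-p)-\mu p^n\big[q^n\ln q+(1-q^n)\ln(1-q)\big].$$
Minimizing in each variable gives
$$q^{n+1}=q^n,\qquad 1-p^{n+1}=\frac{\mu}{1+\mu}(1-p^n).$$
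Thus $x^n$ tends to $(q^0,1-q^0,0)$. The whole edge $x_3=0$ is optimal, and the limit depends on the starting point. This example lies outside the hypotheses of [8] but within ours. It also shows why proving that limit points are optimal is only half of the task.

**Notation.** Superscripts on iterates count iterations, and sums on $i$ run from 1 to $s$. A point of $C$ is called interior if all its coordinates are positive. We write $df(x)$ for the row vector of partial derivatives, $d^2f(x)$ for the Hessian, $u^t$ for a transpose, and $X$ for the diagonal matrix with diagonal $x$.

## 3. Convergence of the algorithm

Throughout this section, $C$ lies in the unit simplex and $x^0$ is interior. The function $f:C\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite at interior points. All of these conditions follow from those of [8].

Because $C$ is compact, $f(x)$ attains a finite minimum. The surrogate (1), assigned the value $\infty$ when a coordinate vanishes, is also lower semicontinuous, and it is finite and strictly convex on the interior. Hence every iterate exists, is unique, and is interior.

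**Lemma 1.** *If $y\in C$, $f(y)<\infty$, and $n\ge1$, then*
$$f(x^n)-f(y)\le\mu\sum_i y_i\Big(1-\frac{x_i^{n-1}}{x_i^n}\Big). \tag{2}$$

*Proof.* For $0<t<1$, the surrogate $R(\,\cdot\mid x^{n-1})$ is at least as large at the interior point $x^n+t(y-x^n)$ as at $x^n$. By the convexity of $f(x)$,
$$0\le t\,[f(y)-f(x^n)]-\mu\sum_i x_i^{n-1}\ln\Big[1+t\Big(\frac{y_i}{x_i^n}-1\Big)\Big].$$
Divide by $t$, let $t\downarrow0$, and use $\sum_i x_i^{n-1}=\sum_i y_i$. ∎

**Lemma 2.** *If $y\in C$, $f(y)<\infty$, and $0\le m<N$, then*
$$\sum_{n=m+1}^N[f(x^n)-f(y)]\le2\mu\Big(\sum_i y_i\sqrt{x_i^N/x_i^m}-1\Big). \tag{3}$$

*Proof.* For each $i$, the positive numbers
$$\frac{x_i^m}{x_i^{m+1}},\quad\dots,\quad\frac{x_i^{N-1}}{x_i^N},\quad\sqrt{\frac{x_i^N}{x_i^m}},\quad\sqrt{\frac{x_i^N}{x_i^m}}$$
have product 1. By the arithmetic-geometric mean inequality, their sum is at least $N-m+2$. Equivalently,
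$$\sum_{n=m+1}^N\Big(1-\frac{x_i^{n-1}}{x_i^n}\Big)\le2\Big(\sqrt{x_i^N/x_i^m}-1\Big).$$
Multiply by $\mu y_i$, sum on $i$, and apply (2). ∎

**Theorem 3.** *Under the assumptions of this section, $x^n$ converges to a global minimum point of $f(x)$ on $C$.*

*Proof.* When $y$ is a minimum point, the terms on the left of (3) are nonnegative. Taking $m=0$ and using $x_i^N\le1$ bounds their sum independently of $N$. Hence $f(x^n)\to\min_C f$, and by lower semicontinuity every limit point of $x^n$ is a minimum point.

Now let $y$ and $z$ be limit points. Since $y$ is a minimum point, (3) gives
$$\sum_{i:\,y_i>0} y_i\sqrt{x_i^N/x_i^m}\ge1\qquad\text{for all } m<N.$$
First let $x^N\to z$ along a subsequence, and then let $x^m\to y$ along a subsequence. The result is $\sum_i\sqrt{y_iz_i}\ge1$, so
$$\sum_i(\sqrt{y_i}-\sqrt{z_i})^2=2-2\sum_i\sqrt{y_iz_i}\le0.$$
Thus $y=z$. A sequence in a compact set with only one limit point converges. ∎

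This completes the proof of the main theorem. Lange obtains the local rate by implicitly differentiating the algorithm map and examining its eigenvalues. The Cauchy-Schwarz inequality gives it directly. We exclude the trivial case in which $C$ is a single point.

**Theorem 4.** *Assume in addition that $x^\infty$ is an interior minimum point, that $f(x)$ is twice continuously differentiable near $x^\infty$, and that $H=d^2f(x^\infty)$ is positive definite on the null space of $A$. Put*
$$\|u\|^2=\sum_i\frac{u_i^2}{x_i^\infty},\qquad \kappa=\min\{u^tHu : Au=\mathbf 0,\ \|u\|=1\}>0.$$
*Then $x^n\to x^\infty$, and*
$$\|x^{n+1}-x^\infty\|\le\Big(\frac{\mu}{\mu+\kappa}+o(1)\Big)\|x^n-x^\infty\|. \tag{4}$$
*If $H$ is positive definite on $R^s$, then $\mu/(\mu+\kappa)$ is at most the largest eigenvalue of*
$$\big[H+\mu(X^\infty)^{-1}\big]^{-1}\mu(X^\infty)^{-1}. \tag{5}$$

*Proof.* The condition on $H$ makes $x^\infty$ a strict local minimum on $C$, and hence by convexity the only minimum point. Theorem 3 gives $x^n\to x^\infty$.

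Set $u=x^n-x^\infty$ and $v=x^{n+1}-x^\infty$, so that $Av=\mathbf 0$ and $\sum_i v_i=0$. Both $f(x)$ and $R(x\mid x^n)$ have derivative zero in the direction $v$ at their respective interior minimum points. Thus $df(x^\infty)v=0$ and
$$df(x^{n+1})v=\mu\sum_i\Big(\frac{x_i^n}{x_i^{n+1}}-1\Big)v_i=\mu\sum_i\frac{(u_i-v_i)v_i}{x_i^{n+1}}.$$
Consequently,
$$[df(x^{n+1})-df(x^\infty)]v+\mu\sum_i\frac{v_i^2}{x_i^{n+1}}=\mu\sum_i\frac{u_iv_i}{x_i^{n+1}}.$$
The first term equals $v^tHv+o(\|v\|^2)$, and $x_i^{n+1}/x_i^\infty\to1$ for each $i$. The left side is therefore at least $(\kappa+\mu-o(1))\|v\|^2$. By the Cauchy-Schwarz inequality, the right side is at most $(\mu+o(1))\|u\|\,\|v\|$. This proves (4).

Finally, $\mu/(\mu+\kappa)$ is the maximum of the Rayleigh quotient
$$\frac{\mu\|w\|^2}{w^tHw+\mu\|w\|^2}$$
over nonzero $w$ with $Aw=\mathbf 0$. When $H$ is positive definite, the maximum over all nonzero $w$ is the largest eigenvalue of (5). ∎

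### 3.1. Example.

Lange's multinomial example shows that the constant in (4) is attained. On the full simplex, let $f(x)=-\sum_i c_i\ln x_i$ with all $c_i>0$, and put $c=\sum_i c_i$. Then $x_i^\infty=c_i/c$ and $H=c(X^\infty)^{-1}$, so $\kappa=c$. The update $x_i^{n+1}=(c_i+\mu x_i^n)/(c+\mu)$ multiplies the error by exactly $\mu/(\mu+c)$.

## 4. Discussion

To see what has been saved, recall the proof supplied by the proximal literature. It introduces the divergence $D(y,x)=\sum_i y_i\ln(y_i/x_i)$ and applies $1-1/t\le\ln t$ in (2) to obtain
$$f(x^n)-f(y)\le\mu\,[D(y,x^{n-1})-D(y,x^n)]. \tag{6}$$
It then establishes three properties of $D$ and uses them in turn. Nonnegativity allows (6) to be telescoped, which proves that limit points are optimal. Continuity of $D(y,\cdot)$ at a limit point $y$, possibly on the boundary, combines with the monotonicity in (6) to give $D(y,x^n)\to0$. A separation property, such as Pinsker's inequality, converts this into $x^n\to y$.

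In Section 3, one unweighted arithmetic-geometric mean inequality and the expansion of a square take the place of the divergence, the recursion (6), and these properties. No quantity has to be proved monotone, not even $f(x^n)$. The descent property is instead a special case of (3). The choices $N=m+1$ and $y=x^m$ give
$$f(x^{m+1})\le f(x^m)-\mu\sum_i\Big(\sqrt{x_i^{m+1}}-\sqrt{x_i^m}\Big)^2.$$

The simplification has a price in constants. Inequality (3) also follows from (6) by summing and using $\ln t\le2(\sqrt t-1)$, so it is the weaker estimate. With $\delta=\min_i x_i^0$, descent and (3) yield
$$f(x^N)-\min_C f\le\frac{2\mu(\delta^{-1/2}-1)}{N},$$
while (6) yields the better numerator $\mu\ln(1/\delta)$. Neither theorem of [8] depends on this constant. The general theory [1, 5, 9] also treats other proximal terms and unbounded regions, which we have not considered.

Finally, part of the argument survives when $f(x)$ is continuously differentiable on $C$ but not convex. Differentiating the surrogate shows that (2), and hence (3), holds with $df(x^n)(x^n-y)$ in place of $f(x^n)-f(y)$. These terms have partial sums bounded above. If $x^n$ converges to $x^\infty$, their limit must therefore satisfy $df(x^\infty)(x^\infty-y)\le0$ for every $y\in C$. This is the first-order optimality condition, obtained without a rank hypothesis. Our proof that the limit exists does use convexity. For nonconvex objectives, that step is supplied by the argument of [8] under its additional assumptions.
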